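\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}

\newcommand{\KL}[2]{\mathrm{D}(#1\Vert #2)}
\newcommand{\WD}[2]{\Delta(#1\Vert #2)}
\newcommand{\Ren}{\mathrm{D}_{\frac{\alpha}{1+\alpha}}(P_0\Vert P_1)}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sD}{\mathscr D}
\newcommand{\sP}{\mathscr P}
\newcommand{\Pe}{\mathcal P_\varepsilon}
\newcommand{\De}{\mathcal D_\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Optimal Error Exponents in Sequential Universal Classification}
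\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In universal binary classification, the two candidate distributions are known only through training sequences. Li and Wang determined the optimal type-II error exponent when some or all of the sequences arrive sequentially, under universal constraints on the expected stopping time and the type-I error exponent. In this work, a short and self-contained proof of their theorems is given, including their bounds for general composite hypothesis testing. The converse is a single change-of-measure inequality that yields all terms of the exponent at once. The achievability uses a two-phase test that accepts the null hypothesis when the empirical distribution is near one of two fixed sets. Both of its error exponents follow from one large deviation bound and the positive distance between disjoint compact sets. The argument does not need the null hypothesis to be bounded away from the boundary of the simplex. A small change to the test also settles a semi-sequential setup that Li and Wang left open.
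\end{abstract}

\begin{IEEEkeywords}
Universal classification, sequential composite hypothesis testing, error exponents, change of measure.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A test that chooses its own sample size can be more reliable than one that does not. For two known distributions, Wald's sequential test \cite{Wald45} attains both extreme error exponents together, while a fixed-length test must trade one against the other. When the distributions $P_0,P_1$ are known only through training sequences, the fixed-length trade-off was found by Ziv \cite{Ziv88} and Gutman \cite{Gutman89} for a constant lower bound on the type-I exponent, and by Levitan and Merhav \cite{LM02} for a distribution-dependent bound $\lambda(P_0,P_1)$.

Li and Wang \cite{LW24} solved the sequential versions of this problem. If all sequences arrive sequentially, the optimal type-II exponent is the minimum of a R\'enyi divergence and a term $\kappa$. If the training sequences or the testing sequence have fixed length, a third term $\mu$ or $\nu$ joins the minimum. These formulas come from a general composite hypothesis testing problem. There, the converse in \cite{LW24} needs a different argument for each of the three terms, and the achievability needs the limit of a sequence of nested optimization problems.

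In this work we prove the same theorems by a more direct route. In the fixed-length problem, each null distribution $\bm P_0$ carries a divergence ball of radius $\lambda(\bm P_0)$ on which the test must accept the null. In the sequential problem, only two parts of this ball remain binding. One consists of the points that are themselves possible underlying distributions: at such a point, the test cannot afford to wait. The other consists of the points that agree with $\bm P_0$ on all sequentially observed sequences: at such a point, waiting reveals nothing. Let $\cU$ and $\cV$ be the unions of these two parts over $\bm P_0$.

Both halves of the proof work directly with these sets. For the converse, in either part only the samples up to time $n$ enter the likelihood ratio, so one inequality covers every term. For the achievability, the test accepts the null near $\cU$ in its first phase and near $\cV$ in its second. Neither half uses any regularity of $\lambda$. Continuity is needed only in one lemma on closures, which shows that the two bounds agree.

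\subsection{Related works}
The closest work is \cite{LW24}. The problem and Theorems~\ref{thm:seq}--\ref{thm:semi2} are due to it, and we are not aware of another proof of them. We also keep two of its devices: the choice of $n-1$ and $n^2$ as the two stopping times, and the use of Markov's inequality to show that a test stops by time $n$ with probability at least $1/(n+1)$. None of its results is used in our proofs.

Sequential classification was studied earlier by Haghifam \textit{et al.} \cite{HTK21}, and by Hsu \textit{et al.} \cite{HLW22}, who introduced the universal constraint on the expected stopping time. That constraint has since been applied to outlier testing \cite{DZ24} and sequence matching \cite{ZWWW25}. Two-phase tests appear in Lalitha and Javidi \cite{LJ16} and, for classification, in Bai \textit{et al.} \cite{BDZ22}.

Our tools are classical. Acceptance regions built from divergence balls go back to Hoeffding \cite{Hoeffding65}. Enlarging a decision region by a small neighborhood is an idea of Zeitouni and Gutman \cite{ZG91}, and shrinking neighborhoods of closed sets are used in the tests of Dembo and Peres \cite{DP94}. Changing measure with a truncated likelihood ratio is the usual proof of the strong converse to Stein's lemma, and it is standard in sequential analysis; see, e.g., Lai \cite{Lai98}. The contribution here is the reduction of the whole problem to these tools through $\cU$ and $\cV$.

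\subsection{Organization}
Section~\ref{sec:formulation} sets up the two problems. Section~\ref{sec:general} states the general bounds, and Section~\ref{sec:main} deduces the classification theorems from them. The converse is proved in Section~\ref{sec:converse} and the achievability in Section~\ref{sec:achievability}. Section~\ref{sec:discussion} compares the proof with that of \cite{LW24} and treats the open setup, and Section~\ref{sec:conclusion} concludes. The appendices state the two textbook estimates we use and prove the lemma on closures.

\subsection{Notation}
Logarithms are in base $2$, $\cl(\cdot)$ denotes closure, and $\inf\emptyset=\infty$. The set of distributions on a finite alphabet $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\KL{Q}{P}$ is the KL divergence. The R\'enyi divergence of order $\rho\in(0,1)$ is $\mathrm D_\rho(P\Vert Q)=\frac{1}{\rho-1}\log\sum_xP(x)^\rho Q(x)^{1-\rho}$. Distances between distributions, or between tuples of them, are measured in the maximum norm $\Vert\cdot\Vert$ over all entries.

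\section{Problem Formulation}\label{sec:formulation}
\subsection{Binary Classification}
Fix a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$, and constants $\alpha,\beta>0$ and $0<\varepsilon<1/|\mathcal X|$. Put
\[
\Pe=\{P\in\mathcal P(\mathcal X): \min_xP(x)\ge\varepsilon\},\qquad
\De=\{(P_0,P_1)\in\Pe^2: P_0\ne P_1\}.
\]
For an unknown pair $(P_0,P_1)\in\De$ and an unknown $\theta\in\{0,1\}$, three independent i.i.d.\ sequences $X,T_0,T_1$ are drawn from $P_\theta,P_0,P_1$. Their sampling rates are $1,\alpha,\beta$. In the problem with index $n$, a sequence of rate $c$ has $\lceil ck\rceil$ samples available at time $k$ if it is \emph{sequential}, and $\lceil cn\rceil$ samples available at all times if it is \emph{fixed-length}. The three setups of \cite{LW24} are:
\begin{itemize}
\item \textsf{Fully-Sequential}: all three sequences are sequential.
\item \textsf{Semi-Sequential-1}: $X$ is sequential, and $T_0,T_1$ are fixed-length.
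\item \textsf{Semi-Sequential-2}: $X$ is fixed-length, and $T_0,T_1$ are sequential.
\end{itemize}
A test $\Phi_n$ consists of a stopping time $\tau_n\ge1$ and a decision $\hat\theta\in\{0,1\}$ based on the samples available at time $\tau_n$. Its error probability under $\theta$ is $\pi_\theta(\Phi_n|P_0,P_1)$, and
\[
e_\theta(P_0,P_1)=\liminf_{n\to\infty}-\tfrac1n\log\pi_\theta(\Phi_n|P_0,P_1).
\]
Given $\lambda:\De\to(0,\infty)$, call $\{\Phi_n\}$ \emph{admissible} if, for every $(P_0,P_1)\in\De$,
\begin{itemize}
\item the expectation of $\tau_n$ is at most $n$, for every $n$ and both values of $\theta$;
\item $e_0(P_0,P_1)\ge\lambda(P_0,P_1)$.
\end{itemize}
As in \cite{LW24}, the achievability in the two semi-sequential setups is proved under the following assumption.
\begin{assumption}\label{as:lambda}
$\lambda$ has a continuous extension $\bar\lambda:\Pe^2\to[0,\infty)$.
\end{assumption}

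\subsection{Composite Hypothesis Testing}
There are now $s$ independent i.i.d.\ sequences $(X_{i,j})_{j\ge1}$, with finite alphabets $\mathcal X_i$ and rates $\alpha_i>0$. Those with index in a given set $F\subseteq\{1,\dots,s\}$ are fixed-length, and the others are sequential. Let $\sD=\prod_i\mathcal P(\mathcal X_i)$. For $\bm Q=(Q_1,\dots,Q_s)\in\sD$, write $\mathbb P_{\bm Q}$ and $\mathbb E_{\bm Q}$ for probability and expectation when sequence $i$ is drawn from $Q_i$. The $\sigma$-field of the samples available at time $k$ is $\mathcal F_k$.

The hypotheses are disjoint nonempty sets $\sP_0,\sP_1\subseteq\sD$ of tuples with full support, and $\sP=\sP_0\cup\sP_1$. For $\bm P_\theta\in\sP_\theta$, put $\pi_\theta(\Phi_n|\bm P_\theta)=\mathbb P_{\bm P_\theta}\{\hat\theta\ne\theta\}$ and define $e_\theta(\bm P_\theta)$ as before. Given $\lambda:\sP_0\to(0,\infty)$, the sequence $\{\Phi_n\}$ is \emph{admissible} if
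\[
\mathbb E_{\bm P}[\tau_n]\le n\quad\text{for all }n\text{ and }\bm P\in\sP,
\qquad
e_0(\bm P_0)\ge\lambda(\bm P_0)\quad\text{for all }\bm P_0\in\sP_0 .
\]

\section{Results for Composite Hypothesis Testing}\label{sec:general}
For $\bm Q,\bm P\in\sD$ and $\mathcal A\subseteq\sD$, let
\[
\WD{\bm Q}{\bm P}=\sum_{i=1}^s\alpha_i\KL{Q_i}{P_i},\qquad
\WD{\mathcal A}{\bm P}=\inf_{\bm Q\in\mathcal A}\WD{\bm Q}{\bm P}.
\]
If $\bm P$ has full support, then $\WD{\cdot}{\bm P}$ is continuous on the compact set $\sD$, and so
\begin{equation}\label{eq:closure}
\WD{\cl(\mathcal A)}{\bm P}=\WD{\mathcal A}{\bm P}.
\end{equation}
Define the \emph{ball} around $\bm P_0\in\sP_0$ and the \emph{slice} through $\bm P\in\sD$ by
\[
\cB(\bm P_0)=\{\bm Q\in\sD:\WD{\bm Q}{\bm P_0}<\lambda(\bm P_0)\},\qquad
\cS(\bm P)=\{\bm Q\in\sD:Q_i=P_i\text{ for all }i\notin F\}.
\]
Balls are open in $\sD$. Slices are compact and convex, and they partition $\sD$. The two sets described in the introduction are
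\begin{equation}\label{eq:UV}
\cU=\bigcup_{\bm P_0\in\sP_0}\big(\cB(\bm P_0)\cap\sP\big),\qquad
\cV=\bigcup_{\bm P_0\in\sP_0}\big(\cB(\bm P_0)\cap\cS(\bm P_0)\big).
\end{equation}
For $\bm P_1\in\sP_1$, also put
\begin{equation}\label{eq:Omega}
\Omega(\bm P_1)=\cV\cap\cS(\bm P_1)=\bigcup_{\bm P_0\in\sP_0\cap\cS(\bm P_1)}\big(\cB(\bm P_0)\cap\cS(\bm P_1)\big).
\end{equation}
Since $\lambda>0$, we have $\cU=\sP_0\cup\Gamma_0$ with $\Gamma_0=\cU\cap\sP_1$. The sets $\Gamma_0$ and $\Omega(\bm P_1)$ are those of \cite[Prop.~1]{LW24}.

\begin{proposition}[Converse]\label{prop:converse}
Every admissible sequence of tests satisfies, for all $\bm P_1\in\sP_1$,
\[
e_1(\bm P_1)\le e_1^*(\bm P_1):=\WD{\cU\cup\Omega(\bm P_1)}{\bm P_1}.
\]
\end{proposition}

\begin{proposition}[Achievability]\label{prop:achievability}
There is an admissible sequence of tests that satisfies, for all $\bm P_1\in\sP_1$,
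\begin{equation}\label{eq:ach}
e_1(\bm P_1)\ge\WD{\cU\cup(\cl(\cV)\cap\cS(\bm P_1))}{\bm P_1}.
\end{equation}
\end{proposition}

These are proved in Sections~\ref{sec:converse} and~\ref{sec:achievability}, with no assumption on $\lambda$. They differ only in the closure on $\cV$, which the next lemma controls. Its proof is in Appendix~\ref{app:closure}.

\begin{lemma}\label{lem:closure}
Suppose $\lambda$ has a continuous extension $\bar\lambda:\cl(\sP_0)\to[0,\infty)$. Fix $\bm P_1\in\sP_1$, write $\cS=\cS(\bm P_1)$, and let
\[
\bar\Omega(\bm P_1)=\{\bm Q\in\cS:\WD{\bm Q}{\bm P}\le\bar\lambda(\bm P)\text{ for some }\bm P\in\cl(\sP_0)\cap\cS\}.
\]
Then $\cl(\cV)\cap\cS\subseteq\bar\Omega(\bm P_1)$. If in addition
\begin{equation}\label{eq:slice}
\cl(\sP_0)\cap\cS=\cl(\sP_0\cap\cS),
\end{equation}
then $\bar\Omega(\bm P_1)\subseteq\cl(\Omega(\bm P_1))$.
\end{lemma}

By the first inclusion, \eqref{eq:ach} implies $e_1(\bm P_1)\ge\WD{\sP_0\cup\Gamma_0\cup\bar\Omega(\bm P_1)}{\bm P_1}$. This gives \cite[Prop.~2]{LW24}, without its assumption that $\sP_0$ is bounded away from the boundary of $\sD$. The next statement contains \cite[Prop.~3 and Cors.~1--2]{LW24}, again without that assumption.

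\begin{proposition}[Optimal type-II error exponent]\label{prop:match}
The tests of Proposition~\ref{prop:achievability} attain $e_1^*(\bm P_1)$ in each of the following cases:
\begin{enumerate}
\item $F=\emptyset$ or $F=\{1,\dots,s\}$;
\item $\lambda$ extends continuously to $\cl(\sP_0)$, and \eqref{eq:slice} holds at $\bm P_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:closure}, it is enough that $\cl(\cV)\cap\cS(\bm P_1)\subseteq\cl(\cU\cup\Omega(\bm P_1))$. If $F=\emptyset$, slices are single points, so $\cV=\sP_0\subseteq\cU$. If $F=\{1,\dots,s\}$, the only slice is $\sD$, so $\cV=\Omega(\bm P_1)$. The second case is Lemma~\ref{lem:closure}.
\end{proof}

\section{Main Results on Universal Classification}\label{sec:main}
For $(P_0,P_1)\in\De$, define three quantities. First, $\kappa(P_0,P_1)$ is the infimum of
\[
\alpha\KL{Q_0}{P_0}+(1+\beta)\KL{Q_1}{P_1}
\]
over the pairs $(Q_0,Q_1)\in\De$ such that
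\[
\KL{Q_1}{P_0'}+\alpha\KL{Q_0}{P_0'}+\beta\KL{Q_1}{P_1'}<\lambda(P_0',P_1')
\quad\text{for some }(P_0',P_1')\in\De .
\]
Second, $\mu(P_0,P_1)$ is the infimum of $\alpha\KL{Q_0}{P_0}+\beta\KL{Q_1}{P_1}$ over the $Q_0,Q_1\in\mathcal P(\mathcal X)$ such that
\[
\alpha\KL{Q_0}{P_1}+\beta\KL{Q_1}{P_1'}<\lambda(P_1,P_1')
\quad\text{for some }P_1'\in\Pe\setminus\{P_1\}.
\]
Third,
\[
\nu(P_0,P_1)=\inf\{\KL{Q}{P_1}:Q\in\mathcal P(\mathcal X),\ \KL{Q}{P_0}<\lambda(P_0,P_1)\}.
\]
The following are Theorems 1--3 of \cite{LW24}. In each of them $\lambda:\De\to(0,\infty)$ is arbitrary unless stated otherwise.

\begin{theorem}[\textsf{Fully-Sequential}]\label{thm:seq}
Every admissible sequence satisfies, for all $(P_0,P_1)\in\De$,
\[
e_1(P_0,P_1)\le e^*_{1,\mathsf{seq}}(P_0,P_1):=\min\{\Ren,\ \kappa(P_0,P_1)\}.
\]
One admissible sequence attains equality for all pairs.
\end{theorem}

\begin{theorem}[\textsf{Semi-Sequential-1}]\label{thm:semi1}
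Every admissible sequence satisfies, for all $(P_0,P_1)\in\De$,
\[
e_1(P_0,P_1)\le\min\{\Ren,\ \kappa(P_0,P_1),\ \mu(P_0,P_1)\}.
\]
Under Assumption~\ref{as:lambda}, one admissible sequence attains equality for all pairs.
\end{theorem}

\begin{theorem}[\textsf{Semi-Sequential-2}]\label{thm:semi2}
Every admissible sequence satisfies, for all $(P_0,P_1)\in\De$,
\[
e_1(P_0,P_1)\le\min\{\Ren,\ \kappa(P_0,P_1),\ \nu(P_0,P_1)\}.
\]
Under Assumption~\ref{as:lambda}, one admissible sequence attains equality for all pairs.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:seq}}
In all setups, order the sequences as $X,T_0,T_1$, with rates $1,\alpha,\beta$, and take
\[
\sP_\theta=\{(Q_\theta,Q_0,Q_1):(Q_0,Q_1)\in\De\},\qquad \bm P_1=(P_1,P_0,P_1).
\]
We regard $\lambda$ as a function on $\sP_0$. The set $\Pe$ is compact and has no isolated points, so $\cl(\sP_0)=\{(Q_0,Q_0,Q_1):Q_0,Q_1\in\Pe\}$. By \eqref{eq:closure}, choosing $Q_1=P_1$,
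\[
\WD{\sP_0}{\bm P_1}=\min_{Q\in\Pe}\big[\KL{Q}{P_1}+\alpha\KL{Q}{P_0}\big].
\]
Let $\rho=\alpha/(1+\alpha)$, $Z=\sum_xP_0(x)^\rho P_1(x)^{1-\rho}$ and $R=P_0^\rho P_1^{1-\rho}/Z$. The bracket equals $(1+\alpha)(\KL{Q}{R}-\log Z)$. Since $Z\le1$ by the AM--GM inequality, $R\in\Pe$. The minimum is therefore $-(1+\alpha)\log Z=\Ren$.

The points of $\Gamma_0$ are the tuples $(Q_1,Q_0,Q_1)$ with $(Q_0,Q_1)$ as in the definition of $\kappa$, so $\WD{\Gamma_0}{\bm P_1}=\kappa(P_0,P_1)$. Hence, for every choice of $F$,
\begin{equation}\label{eq:U}
\WD{\cU}{\bm P_1}=e^*_{1,\mathsf{seq}}(P_0,P_1).
\end{equation}
For $F=\emptyset$ we have $\Omega(\bm P_1)=\sP_0\cap\{\bm P_1\}=\emptyset$. Propositions~\ref{prop:converse} and~\ref{prop:match} now give the theorem.\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:semi1} and~\ref{thm:semi2}}
By \eqref{eq:U} and Propositions~\ref{prop:converse} and~\ref{prop:match}, it remains to evaluate $\WD{\Omega(\bm P_1)}{\bm P_1}$ and to check \eqref{eq:slice}. Write $\cS=\cS(\bm P_1)$.

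In \textsf{Semi-Sequential-1}, $F=\{2,3\}$ and $\cS$ consists of the tuples $(P_1,Q_0,Q_1)$. Thus
\[
\sP_0\cap\cS=\{(P_1,P_1,P_1'):P_1'\in\Pe\setminus\{P_1\}\},
\]
and \eqref{eq:Omega} gives $\WD{\Omega(\bm P_1)}{\bm P_1}=\mu(P_0,P_1)$. Both sides of \eqref{eq:slice} equal $\{(P_1,P_1,P_1'):P_1'\in\Pe\}$.

In \textsf{Semi-Sequential-2}, $F=\{1\}$ and $\cS$ consists of the tuples $(Q,P_0,P_1)$. Both $\sP_0\cap\cS$ and $\cl(\sP_0)\cap\cS$ equal $\{(P_0,P_0,P_1)\}$. So \eqref{eq:slice} holds, and \eqref{eq:Omega} gives $\WD{\Omega(\bm P_1)}{\bm P_1}=\nu(P_0,P_1)$.\hfill$\square$

\begin{remark}
For $F=\{1,2,3\}$, all samples are available at once and the stopping time plays no role. The same propositions then give the fixed-length exponent $\WD{\bigcup_{\bm P_0}\cB(\bm P_0)}{\bm P_1}$ of \cite{LM02}, which is \cite[Thm.~4]{LW24}.
\end{remark}

\section{Proof of Proposition~\ref{prop:converse}}\label{sec:converse}
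Fix $\bm Q\in\cU\cup\Omega(\bm P_1)$. By \eqref{eq:UV} and \eqref{eq:Omega}, there is $\bm P_0\in\sP_0$ with $\bm Q\in\cB(\bm P_0)$ such that either
\begin{center}
(a) $\bm Q\in\sP$,\qquad or\qquad (b) $\bm Q,\bm P_0,\bm P_1$ lie in one slice.
\end{center}
For $\theta=0,1$, the log-likelihood ratio of the samples available at time $n$ is
\[
L_\theta=\sum_{i=1}^s\sum_{j=1}^{\lceil\alpha_in\rceil}\log\frac{Q_i(X_{i,j})}{P_{\theta,i}(X_{i,j})}\in[-\infty,\infty).
\]
The change-of-measure formula
\begin{equation}\label{eq:com}
\mathbb P_{\bm Q}(E)=\mathbb E_{\bm P_\theta}\big[2^{L_\theta}\mathbf 1_E\big]
\end{equation}
holds for every $E\in\mathcal F_n$. In case (b) it holds for \emph{every} event $E$, because the later samples are independent of $\mathcal F_n$ and have the same law under $\bm Q$ and $\bm P_\theta$.

In case (a), let $A=\{\tau_n\le n\}$. Since $\mathbb E_{\bm Q}[\tau_n]\le n$, Markov's inequality gives $\mathbb P_{\bm Q}(A)\ge1/(n+1)$. In case (b), let $A=\{\tau_n<\infty\}$. Its complement is null under $\bm P_1$, so $\mathbb P_{\bm Q}(A)=1$ by \eqref{eq:com}.

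Take $0<\eta<\lambda(\bm P_0)-\WD{\bm Q}{\bm P_0}$ and put $c_\theta=\WD{\bm Q}{\bm P_\theta}+\eta$. In both cases \eqref{eq:com} applies to the events $A\cap\{\hat\theta\ne\theta,\ L_\theta\le nc_\theta\}$. Any decision is wrong for one of the two values of $\theta$, so
\begin{equation}\label{eq:key}
\frac1{n+1}\le\mathbb P_{\bm Q}(A)\le\sum_{\theta=0}^1\Big(2^{nc_\theta}\,\pi_\theta(\Phi_n|\bm P_\theta)+\mathbb P_{\bm Q}\{L_\theta>nc_\theta\}\Big).
\end{equation}

Under $\mathbb P_{\bm Q}$, $L_\theta$ is a sum of $O(n)$ independent, uniformly bounded terms, and its mean is $n\WD{\bm Q}{\bm P_\theta}+O(1)$. By Hoeffding's inequality, both tail probabilities in \eqref{eq:key} vanish exponentially. So does $2^{nc_0}\pi_0(\Phi_n|\bm P_0)$, because $c_0<\lambda(\bm P_0)\le e_0(\bm P_0)$. The remaining term $2^{nc_1}\pi_1(\Phi_n|\bm P_1)$ is therefore at least $1/(2n+2)$ for large $n$. Hence $e_1(\bm P_1)\le\WD{\bm Q}{\bm P_1}+\eta$. Let $\eta\to0$ and take the infimum over $\bm Q$.\hfill$\square$

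\section{Proof of Proposition~\ref{prop:achievability}}\label{sec:achievability}
\subsection{Proposed Test}
Let $\hat{\bm P}^k\in\sD$ be the tuple of empirical distributions of the samples available at time $k$. Call a point \emph{near} a set if its distance from the set is less than $n^{-1/3}$. Disjoint compact sets are at positive distance, so for large $n$ no point is near both of them. The test is:
\begin{enumerate}
\item If $\hat{\bm P}^{n-1}$ is near $\sP$, stop at time $n-1$. Output $0$ if and only if $\hat{\bm P}^{n-1}$ is near $\cU$.
\item Otherwise, stop at time $n^2$. Output $0$ if and only if $\hat{\bm P}^{n^2}$ is near $\cV$.
\end{enumerate}

\subsection{Performance Analysis}
Put $a=\min_i\alpha_i$ and $d=\sum_i|\mathcal X_i|$.

\subsubsection{Expected Stopping Time}
For $\bm P\in\sP$, Hoeffding's inequality and a union bound over the $d$ entries give
\[
\mathbb P_{\bm P}\{\tau_n=n^2\}\le\mathbb P_{\bm P}\{\Vert\hat{\bm P}^{n-1}-\bm P\Vert\ge n^{-1/3}\}\le2d\exp\big(-2a(n-1)n^{-2/3}\big).
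\]
This is at most $n^{-2}$ for all $n\ge n_0$, where $n_0\ge2$ depends only on $a$ and $d$. For such $n$, $\mathbb E_{\bm P}[\tau_n]\le n-1+n^2\cdot n^{-2}=n$. For $n<n_0$, use instead the test that stops at time $1$ and outputs $0$.

\subsubsection{Error Exponents}
Fix the underlying distribution $\bm P\in\sP$ and a number $r>0$. Define a compact set and an event by
\[
\cK=\{\bm Q\in\sD:\WD{\bm Q}{\bm P}\le r\},\qquad
G_n=\big\{\hat{\bm P}^{n-1}\in\cK\ \text{ and }\ \hat{\bm P}^{n^2}\text{ is near }\cK\cap\cS(\bm P)\big\}.
\]
We claim that
\begin{equation}\label{eq:good}
\mathbb P_{\bm P}(G_n^{\mathrm c})\le\prod_{i=1}^s(\lceil\alpha_in\rceil+1)^{|\mathcal X_i|}\,2^{-(n-1)r}+2d\exp(-2an^{4/3}).
\end{equation}
At time $n-1$, sequence $i$ has between $\alpha_i(n-1)$ and $\lceil\alpha_in\rceil$ samples. By the method of types, the first term thus bounds $\mathbb P_{\bm P}\{\hat{\bm P}^{n-1}\notin\cK\}$. Now form $\bm Q$ from $\hat{\bm P}^{n-1}$ by replacing each sequential component with the true one, $P_i$. This only removes terms from $\WD{\cdot}{\bm P}$, so $\hat{\bm P}^{n-1}\in\cK$ implies $\bm Q\in\cK\cap\cS(\bm P)$. The tuples $\bm Q$ and $\hat{\bm P}^{n^2}$ have the same fixed-length components. By Hoeffding's inequality for the sequential ones, the second term bounds $\mathbb P_{\bm P}\{\Vert\hat{\bm P}^{n^2}-\bm Q\Vert\ge n^{-1/3}\}$. This proves \eqref{eq:good}.

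By \eqref{eq:good}, the error exponent at $\bm P$ is at least $r$ whenever the test is correct on $G_n$ for all large $n$. We check this for the two hypotheses.

\emph{Type I.} Let $\bm P=\bm P_0\in\sP_0$ and $r<\lambda(\bm P_0)$. The compact set $\cK$ lies in the open set $\cB(\bm P_0)$, so for large $n$ every point near $\cK$ lies in $\cB(\bm P_0)$. Suppose $G_n$ occurs. If the test stops at time $n-1$, some point of $\sP$ is within $n^{-1/3}$ of $\hat{\bm P}^{n-1}\in\cK$. That point belongs to $\cB(\bm P_0)\cap\sP\subseteq\cU$, so the output is $0$. If the test stops at time $n^2$, the output is again $0$, because $\cK\cap\cS(\bm P_0)\subseteq\cV$. Hence $e_0(\bm P_0)\ge\lambda(\bm P_0)$, and the tests are admissible.

\emph{Type II.} Let $\bm P=\bm P_1\in\sP_1$, and let $r$ be less than the right-hand side of \eqref{eq:ach}. (If that side is zero, there is nothing to prove.) Then $\cK$ is disjoint from $\cl(\cU)$ by \eqref{eq:closure}, and $\cK\cap\cS(\bm P_1)$ is disjoint from $\cl(\cV)$. All these sets are compact. So for large $n$, on $G_n$, the point $\hat{\bm P}^{n-1}$ is not near $\cU$ and $\hat{\bm P}^{n^2}$ is not near $\cV$. The output is $1$ at either stopping time, which proves \eqref{eq:ach}.\hfill$\square$

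\section{Discussion}\label{sec:discussion}
\subsection{Comparison with previous work}
The converse in \cite[Sec.~V]{LW24} treats $\sP_0$ by data processing, Wald's identity and a limit lemma for the binary divergence. It treats $\Gamma_0$ by conditioning on a type class and transferring conditional probabilities among three measures. It treats $\Omega(\bm P_1)$ by simulating the sequential samples and invoking the fixed-length theorem of \cite{LM02}. Inequality \eqref{eq:key} replaces all three arguments, and the fixed-length theorem becomes a special case instead of an input.

The second-phase rule in \cite[Sec.~VI]{LW24} thresholds an infimum of divergences whose weights grow with $n$. Its exponent is the limit of a sequence of nested optimization problems, which has to be analyzed separately. Here the sets $\cU$ and $\cV$ do not depend on $n$, so no such limit arises, and the single event $G_n$ serves both phases and both errors. Since Proposition~\ref{prop:achievability} holds for every $\lambda$, Theorem~\ref{thm:seq} also does not need the construction in \cite[Sec.~VII-A]{LW24} of a continuous substitute for $\lambda$.

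\subsection{Other Sequential Setups}
The results above do not depend on this subsection. It addresses two questions from \cite[Secs.~VII-B and VII-E]{LW24} that arise when \eqref{eq:slice} fails.

\begin{proposition}\label{prop:C}
Let $\cC\subseteq\sD$ be closed and a union of slices. There is an admissible sequence of tests that satisfies, for all $\bm P_1\in\sP_1\cap\cC$,
\[
e_1(\bm P_1)\ge\WD{\cU\cup(\cl(\cV\cap\cC)\cap\cS(\bm P_1))}{\bm P_1}.
\]
\end{proposition}
\begin{proof}
Change only the decision at time $n^2$: output $1$ if and only if $\hat{\bm P}^{n^2}$ is near $\cC$ but not near $\cV\cap\cC$. The stopping time and the analysis of the first phase are unaffected. On $G_n$, the point $\hat{\bm P}^{n^2}$ is near the compact set $\cK\cap\cS(\bm P)$.

Let $\bm P\in\sP_0$ and $r<\lambda(\bm P)$. If $\bm P\in\cC$, this set lies in $\cV\cap\cC$. If $\bm P\notin\cC$, it is disjoint from $\cC$. Either way the output is $0$ for large $n$. Now let $\bm P\in\sP_1\cap\cC$, with $r$ below the claimed bound. The set lies in $\cC$ and is disjoint from $\cl(\cV\cap\cC)$, so the output is $1$ for large $n$.
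\end{proof}

The first question is whether the converse is loose when \eqref{eq:slice} fails. Taking $\cC=\cS(\bm P_1)$ and using \eqref{eq:closure} shows that $e_1^*(\bm P_1)$ is always attained at any single $\bm P_1$, by admissible tests that may depend on $\bm P_1$. The assumptions in Proposition~\ref{prop:match} are thus needed only to attain it for all $\bm P_1$ with the same tests.

The second question concerns classification with $X,T_1$ sequential and $T_0$ fixed-length, that is, $F=\{2\}$. Here the bounds of \cite{LW24} do not match in general. The set $\cC=\{\bm Q\in\sD:Q_1=Q_3\}$ is closed, is a union of slices, and contains $\sP_1$. It is disjoint from $\sP_0$, and hence from $\cV$, so $\Omega(\bm P_1)=\emptyset$. By Propositions~\ref{prop:converse} and~\ref{prop:C} and \eqref{eq:U}, the optimal type-II exponent in this setup is $e^*_{1,\mathsf{seq}}$ for every $\lambda$, and one admissible sequence attains it for all pairs.

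\section{Conclusion}\label{sec:conclusion}
The optimal exponents of Li and Wang follow from one change of measure, one large deviation bound, and one lemma on closures. Sequentiality replaces the union of divergence balls in the fixed-length problem by its two subsets $\cU$ and $\cV$, and these sets supply both the converse and the test. We have not determined exactly which $\lambda$, $\sP_0$ and $\sP_1$ allow a single sequence of tests to be optimal for all alternatives.

\appendices
\section{Useful Tools}
Besides Markov's inequality and elementary properties of the KL divergence, the proofs use two estimates.

\emph{Method of types} \cite[Thms.~11.1.1 and 11.1.4]{CT06}. The empirical distribution of $m$ i.i.d.\ samples from $P\in\mathcal P(\mathcal X)$ takes at most $(m+1)^{|\mathcal X|}$ values, and it equals a given $Q$ with probability at most $2^{-m\KL{Q}{P}}$.

\emph{Hoeffding's inequality} \cite[Thm.~2]{Hoeffding63}. Let $Y$ be a sum of $m$ independent random variables, each taking values in an interval of length $b$. For $t>0$, each of the events $\{Y-\mathbb EY\ge t\}$ and $\{Y-\mathbb EY\le-t\}$ has probability at most $\exp(-2t^2/(mb^2))$.

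\section{Proof of Lemma~\ref{lem:closure}}\label{app:closure}
Let $\bm Q\in\cl(\cV)\cap\cS$. Choose $\bm P^k\in\sP_0$ and $\bm Q^k\in\cB(\bm P^k)\cap\cS(\bm P^k)$ with $\bm Q^k\to\bm Q$. Along a subsequence, $\bm P^k\to\bm P\in\cl(\sP_0)$. Since $\bm P^k$ and $\bm Q^k$ have the same sequential components, $\bm P\in\cS$. The KL divergence is jointly lower semicontinuous, so along this subsequence
\[
\WD{\bm Q}{\bm P}\le\liminf_k\WD{\bm Q^k}{\bm P^k}\le\lim_k\lambda(\bm P^k)=\bar\lambda(\bm P).
\]
Thus $\bm Q\in\bar\Omega(\bm P_1)$.

Now assume \eqref{eq:slice}. Let $\bm Q\in\cS$ and $\bm P\in\cl(\sP_0)\cap\cS$ satisfy $\WD{\bm Q}{\bm P}\le\bar\lambda(\bm P)$, and choose $\bm P^k\in\sP_0\cap\cS$ with $\bm P^k\to\bm P$. Each $\bm P^k$ lies in $\Omega(\bm P_1)$, which settles the case $\bm Q=\bm P$. Otherwise $0<\WD{\bm Q}{\bm P}<\infty$. In particular, $\bm P$ is positive wherever $\bm Q$ is, so $\WD{\bm Q}{\bm P^k}\to\WD{\bm Q}{\bm P}$. For $t\in(0,1)$, convexity gives
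\[
\WD{t\bm Q+(1-t)\bm P^k}{\bm P^k}\le t\,\WD{\bm Q}{\bm P^k}\longrightarrow t\,\WD{\bm Q}{\bm P}<\bar\lambda(\bm P)=\lim_k\lambda(\bm P^k).
\]
Hence $t\bm Q+(1-t)\bm P^k\in\cB(\bm P^k)\cap\cS\subseteq\Omega(\bm P_1)$ for large $k$. Letting $k\to\infty$ and then $t\to1$ shows that $\bm Q\in\cl(\Omega(\bm P_1))$.\hfill$\square$

\end{document}
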